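\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\W}{\mathbb W}
\newcommand{\I}{\mathbf 1}
\newcommand{\e}{\mathrm e}
\renewcommand{\d}{\mathrm d}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{d_{\rm TV}}
\def\<{\langle}\def\>{\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[$L^p$-Wasserstein contraction of modified Euler schemes]
{A necessary and sufficient condition for the $L^p$-Wasserstein contraction of modified Euler schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
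We determine when a modified Euler scheme with additive noise contracts the $L^p$-Wasserstein distance exponentially fast, uniformly in the step size. The only standing condition on the drift is a discrete one-sided Lipschitz bound. For Brownian noise of any non-zero intensity and any $1\le p<\infty$, contraction holds if and only if the noiseless scheme contracts distances exponentially up to an additive constant. The same criterion is valid for a large class of L\'evy noises of infinite activity. For a class of compound Poisson noises of rate $\Lambda$, exactly one more condition appears: the Lipschitz constants of the noiseless scheme must grow at an exponential rate smaller than $\Lambda/p$. As applications, we treat the tamed and the projected Euler schemes, the latter also for super-linear drifts which are not dissipative at large distances, and we obtain the same characterization for the SDE itself.
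\end{abstract}

\maketitle

\section{Background, main results and applications}

\subsection{Background}
A Markov semigroup is a weak $L^p$-Wasserstein contraction if $\W_p(\mu P_t,\nu P_t)\le C\e^{-\lambda t}\W_p(\mu,\nu)$ for all initial laws. For diffusions whose drift is dissipative at large distances, Eberle \cite{Eb} proved this for $p=1$. The bounds of \cite{LW16} for $p>1$ decay exponentially but are not linear in the initial distance. Contraction for $p>1$ was obtained by Wang \cite{Wa20} for ultracontractive semigroups and by Monmarch\'e \cite{Mo22} at high diffusivity. The reach of the synchronous coupling is analysed in \cite{Mo26}. Very recently, Lu \cite{Lu} proved a dimension-free contraction for all $1\le p\le\infty$ and at every temperature, for Langevin diffusions whose potential is semiconvex and whose drift is dissipative at large distances.

For L\'evy noise and drifts dissipative at large distances, we refer to \cite{JW,Ma,LW19}. The $L^1$-Wasserstein contraction in \cite{LW19} requires an infinite L\'evy measure. It is suggested there, following \cite[Remark 1.6]{Ma}, that a high activity of small jumps may be necessary.

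As for numerical schemes, $L^1$-Wasserstein contraction was studied in \cite{EM,HMW} for the Euler scheme and in \cite{BMW} for its modifications adapted to super-linear drifts. Liu, Majka and Monmarch\'e \cite{LMM} established $L^2$-Wasserstein contraction for the Euler scheme. Bao and Hao \cite[Theorem 1.1]{BH} extended it to the tamed and the projected Euler schemes, and their theorem is our starting point. It assumes that the noise is $\sigma W$ with $|\sigma|$ large, and that the drift is dissipative whenever one of the two points lies outside a ball.

These works give sufficient conditions. Our aim is to replace both assumptions of \cite{BH} by a condition which is necessary as well, and which can be read off the noiseless scheme.

\subsection{Weak $L^p$-Wasserstein contraction}
Let $(Z_t)_{t\ge0}$ be a L\'evy process on $\R^d$ with L\'evy measure $\Pi$. We consider the SDE
\begin{equation}\label{sde}
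\d X_t=b(X_t)\,\d t+\d Z_t
\end{equation}
and the modified Euler scheme
\begin{equation}\label{scheme}
X^\delta_{(n+1)\delta}=T_\delta(X^\delta_{n\delta})+Z_{(n+1)\delta}-Z_{n\delta}.
\end{equation}
In the framework of \cite{BH}, $T_\delta=\pi^{(\delta)}+\delta\, b^{(\delta)}\circ\pi^{(\delta)}$, where $\pi^{(\delta)}$ and $b^{(\delta)}$ approximate the identity and $b$. We shall only use the following property.
\begin{itemize}
\item[$({\bf H})$] There are $K\ge0$ and $\delta_0\in(0,1]$ such that $\Lip(T_\delta)\le\e^{K\delta}$ for all $\delta\in(0,\delta_0]$.
\end{itemize}
The noise belongs to one of three classes, and we attach to it an activity $\Lambda\in(0,\infty]$. Below, $g:\R^d\to[0,\infty]$ is a lower semicontinuous function.
\begin{itemize}
\item[$({\bf N}_1)$] $Z=\sigma W$, where $W$ is a standard Brownian motion and $\sigma\ne0$. We set $\Lambda=\infty$.
\item[$({\bf N}_2)$] $\Pi(\d z)\ge g(z)\,\d z$ with $\int g=\infty$; the Gaussian part and the drift of $Z$ are arbitrary. We set $\Lambda=\infty$.
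\item[$({\bf N}_3)$] $Z$ is a compound Poisson process with $\Pi(\d z)=g(z)\,\d z$, and $0$ lies in the closure of $\{g>0\}$. We set $\Lambda=\int g<\infty$.
\end{itemize}
No symmetry and no moments are required. Class $({\bf N}_2)$ contains the isotropic $\alpha$-stable processes for all $\alpha\in(0,2)$, as well as their truncated, tempered and one-sided versions.

We write $P^{(\delta)}_{n\delta}$ for the $n$-step kernel of \eqref{scheme} and $T^n_\delta$ for the $n$-th iterate of $T_\delta$. The distance $\W_p$ is defined on the set $\mathscr P(\R^d)$ of all probability measures, with values in $[0,\infty]$. Our main result is the following.

\begin{theorem}\label{main}
Assume $({\bf H})$ and one of $({\bf N}_1)$--$({\bf N}_3)$, and let $p\in[1,\infty)$. The following statements are equivalent.
\begin{itemize}
\item[(i)] There are $C_0,\lambda>0$ and $\delta_1\in(0,\delta_0]$ such that, for all $\delta\in(0,\delta_1]$, $n\ge0$ and $\mu,\nu\in\mathscr P(\R^d)$,
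\begin{equation}\label{contr}
\W_p\big(\mu P^{(\delta)}_{n\delta},\nu P^{(\delta)}_{n\delta}\big)\le C_0\e^{-\lambda n\delta}\,\W_p(\mu,\nu).
\end{equation}
\item[(ii)] There are $C_*,c_*>0$ and $\delta_2\in(0,\delta_0]$ such that, for all $\delta\in(0,\delta_2]$, $n\ge0$ and $x,y\in\R^d$,
\begin{equation}\label{large}
|T_\delta^n(x)-T_\delta^n(y)|\le C_*\e^{-c_*n\delta}|x-y|+C_*,
\end{equation}
and, in case $\Lambda<\infty$,
\begin{equation}\label{small}
|T_\delta^n(x)-T_\delta^n(y)|\le C_*\e^{(\Lambda/p-c_*)n\delta}|x-y|.
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
When $\Lambda=\infty$, statement (ii) involves neither $p$ nor the noise. Hence $L^1$-Wasserstein contraction at one diffusivity, however large, implies $L^p$-Wasserstein contraction for every finite $p$, at every non-zero diffusivity and for every noise in $({\bf N}_2)$. When $\Lambda<\infty$, only the rate of the jumps matters, and not their size.

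Our constants $C_0,\lambda$ depend on $d$, $p$, $K$, $C_*$, $c_*$ and the law of $Z$. We do not improve on the explicit constants which \cite{BH,Lu} obtain under their stronger hypotheses. Purely singular L\'evy measures are not covered.
\end{remark}

\subsection{Application I: the tamed and the projected Euler schemes}
We assume that, for all $x,y\in\R^d$,
\begin{itemize}
\item[$({\bf A}_0)$] $|b(x)-b(y)|\le L_0(1+|x|^{\ell}+|y|^{\ell})|x-y|$, where $L_0>0$ and $\ell\ge0$;
\item[$({\bf A}_1)$] $\<x-y,b(x)-b(y)\>\le K_0|x-y|^2$, where $K_0\ge0$.
\end{itemize}
Fix $\gamma\in(0,1/2)$. The tamed (TEM) and the projected (PEM) schemes are given, respectively, by
\[
T_\delta(x)=x+\frac{\delta\, b(x)}{1+\delta^\gamma|x|^\ell}
\qquad\text{and}\qquad
T_\delta(x)=\pi^{(\delta)}(x)+\delta\, b(\pi^{(\delta)}(x)).
\]
Here $\pi^{(\delta)}$ is the projection onto $\{x:1+|x|^\ell\le\delta^{-\gamma}\}$. For $\ell=0$ and small $\delta$, the PEM scheme is the classical Euler scheme. We shall use one of the following conditions, in which all constants are positive.
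\begin{itemize}
\item[$({\bf A}_2)$] The vector $\hat b(x,y):=b(x)|y|^\ell-b(y)|x|^\ell$ satisfies $|\hat b(x,y)|\le L_1(1+|x|^\ell)(1+|y|^\ell)|x-y|$ for all $x,y$. Moreover, if $|x|\vee|y|>R$, then
\begin{align*}
\<x-y,b(x)-b(y)\>&\le-L_2(1+|x|^\ell+|y|^\ell)|x-y|^2,\\
\<x-y,\hat b(x,y)\>&\le\big(L_3(1+|x|^\ell+|y|^\ell)-L_4|x|^\ell|y|^\ell\big)|x-y|^2.
\end{align*}
\item[$({\bf A}_3)$] $\<x-y,b(x)-b(y)\>\le-L_5|x-y|^2$ whenever $|x-y|>R$.
\item[$({\bf A}_4)$] $\<x,b(x)\>\le L_6-L_7|x|^{2+2\kappa}$ for all $x$.
\end{itemize}

\begin{theorem}\label{explicit}
Assume $({\bf A}_0)$, $({\bf A}_1)$ and one of $({\bf N}_1)$--$({\bf N}_3)$. Assume also $({\bf A}_2)$ for the TEM scheme, and either $({\bf A}_3)$ or $({\bf A}_4)$ for the PEM scheme. Then statement {\rm(i)} of Theorem \ref{main} holds for every $p\in[1,\infty)$ with $pK_0<\Lambda$.
\end{theorem}

The drift conditions of \cite[Theorem 1.1]{BH} are $({\bf A}_0)$ together with $({\bf A}_2)$ for the TEM scheme, and $({\bf A}_0)$ together with a stronger form of $({\bf A}_3)$ for the PEM scheme. They imply $({\bf A}_1)$. So that theorem corresponds to $p=2$ and $Z=\sigma W$ with $|\sigma|$ large.

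\begin{remark}
We give three examples. In the first two, $\|\cdot\|$ is a norm on $\R^2$, smooth away from $0$, with $\|x\|=x_1$ on the cone $\{|x_2|\le x_1/2\}$. Its unit ball is a square with rounded corners.

(1) The drift $b(x)=x-\nabla\|x\|^4$ satisfies $({\bf A}_0)$, $({\bf A}_1)$ and $({\bf A}_4)$, so Theorem \ref{explicit} applies to its PEM scheme. For $x=(2s,0)$ and $y=(2s,s)$ we have $b(x)-b(y)=x-y$ for all $s>0$. Thus $b$ is not dissipative at large distances for any inner product.

(2) The drift $b(x)=-\frac12\nabla\|x\|^2$ is Lipschitz, derives from a convex potential, and satisfies $({\bf A}_4)$ with $\kappa=0$. On the cone it equals $(-x_1,0)$. The Euler orbits of $(a,0)$ and $(a,s)$ therefore stay at distance $s$ for as long as we wish, provided that $a$ is large. So \eqref{large} fails, and there is no contraction for any $p$ at any diffusivity.

(3) The double-well drift $b(x)=x-|x|^2x$ satisfies $({\bf A}_0)$--$({\bf A}_3)$ with $\ell=2$ and $K_0=1$. This follows from $\big|x|y|^2-y|x|^2\big|=|x||y||x-y|$ and $\<x-y,|x|^2x-|y|^2y\>\ge\frac12(|x|^2+|y|^2)|x-y|^2$. For both schemes $\nabla T^n_\delta(0)=(1+\delta)^nI_d$, so \eqref{small} forces $\Lambda>p$. Hence, under $({\bf N}_3)$, statement (i) holds if and only if $p<\Lambda$. In particular, $L^1$-Wasserstein contraction can hold while $L^2$-Wasserstein contraction fails.
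\end{remark}

\subsection{Application II: the exact solution}
Let $(P_t)_{t\ge0}$ be the semigroup of \eqref{sde}, and let $(\phi_t)_{t\ge0}$ be the flow of $\dot x=b(x)$.

\begin{theorem}\label{exact}
Let $b$ be locally Lipschitz and satisfy $({\bf A}_1)$. Assume one of $({\bf N}_1)$--$({\bf N}_3)$, and let $p\in[1,\infty)$. Then
\begin{equation}\label{contrsde}
\W_p(\mu P_t,\nu P_t)\le C_0\e^{-\lambda t}\,\W_p(\mu,\nu),\qquad t\ge0,\ \mu,\nu\in\mathscr P(\R^d),
\end{equation}
holds for some $C_0,\lambda>0$ if and only if there are $C_*,c_*>0$ such that, for all $t\ge0$ and $x,y\in\R^d$,
\begin{equation}\label{flow}
|\phi_t(x)-\phi_t(y)|\le C_*\e^{-c_*t}|x-y|+C_*,
\end{equation}
and, in case $\Lambda<\infty$, $\Lip(\phi_t)\le C_*\e^{(\Lambda/p-c_*)t}$.

Suppose in addition that $\Lambda=\infty$, that $({\bf A}_0)$ holds with $\ell>0$, and that $\<x,b(x)\>\le0$ for large $|x|$. Then \eqref{contrsde} implies statement {\rm(i)} of Theorem \ref{main} for the PEM scheme with $\gamma\le\ell/(2\ell+1)$.
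\end{theorem}

\begin{remark}
The value $p=\infty$ cannot be included. Take $d=1$, $b(x)=x-x^3$, and a stable subordinator $Z$, so that \eqref{flow} and $({\bf N}_2)$ hold. The solution from $1$ never goes below $1$. The solution from $-1$ is at most $-1+\e^tZ_t$, which is negative with positive probability. Thus $\W_\infty(\delta_1P_t,\delta_{-1}P_t)\ge1$ for all $t$.
\end{remark}

The table compares our results with the closest earlier ones.

\begin{center}\small
\begin{tabular}{lllll}
\toprule
Source & Object & Noise & Condition on the drift & $p$\\
\midrule
\cite{LMM} & Euler & $\sigma W$, $|\sigma|$ large & dissipative outside a ball & $2$\\
\cite{BH} & TEM, PEM & $\sigma W$, $|\sigma|$ large & dissipative outside a ball & $2$\\
\cite{LW19} & SDE & many small jumps & $({\bf A}_3)$ & $1$\\
\cite{Lu} & SDE & $\sigma W$ & gradient, $({\bf A}_3)$ & $[1,\infty]$\\
\midrule
Theorems \ref{main}, \ref{exact} & \eqref{scheme}, SDE & $({\bf N}_1)$--$({\bf N}_3)$ & necessary and sufficient & $[1,\infty)$\\
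\bottomrule
\end{tabular}
\end{center}

\medskip
The paper is arranged as follows. Section \ref{sec2} gives a contraction criterion for averages of random Markov kernels. In Section \ref{sec3} we write the scheme, run over a fixed time window, as such an average, and we prove Theorem \ref{main}. Section \ref{sec4} contains the proofs of Theorems \ref{explicit} and \ref{exact}.

\section{A criterion on weak $L^p$-Wasserstein contraction for random kernels}\label{sec2}

Fix $p\in(1,\infty)$, and define $1<r<q<\infty$ by
\[
\frac1q=1-\frac1p,\qquad \frac1r=1-\frac1{2p}=\frac1q+\frac1{2p}.
\]
Test functions $f$ are always bounded and Lipschitz, and $|\nabla f|(x):=\limsup_{y\to x}|f(y)-f(x)|/|y-x|$. We write $\|\cdot\|_{q,\mu}$ for the norm of $L^q(\mu)$, and $\TV\in[0,1]$ for the total variation distance.

A Markov kernel $Q$ is called \emph{$\Gamma$-Lipschitz} if $Qf(x)=\E f(F(x))$ for a random map $F$ with $\Lip(F)\le\Gamma$. By Fatou's lemma and the synchronous coupling, such a kernel satisfies
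\begin{equation}\label{lip}
|\nabla Qf|\le\Gamma\, Q|\nabla f|,\qquad \W_s(\mu Q,\nu Q)\le\Gamma\,\W_s(\mu,\nu)\quad(s\ge1).
\end{equation}
We use two known facts.
\begin{itemize}
\item[(F1)] For a lower semicontinuous cost $V\ge0$, the optimal transport cost $\W_V$ is jointly convex under mixtures \cite[Theorem 4.8]{Vi}. In particular, $\W_V(\mu Q,\nu Q)\le\int\W_V(\delta_xQ,\delta_yQ)\,\varpi(\d x,\d y)$ for every coupling $\varpi$ of $\mu$ and $\nu$.
\item[(F2)] If a $\Gamma$-Lipschitz kernel satisfies $|\nabla Qf|\le a(Q|\nabla f|^q)^{1/q}$ for all $f$, then $\W_p(\delta_xQ,\delta_yQ)\le a|x-y|$.
\end{itemize}
Fact (F2) is Kuwada's duality \cite[Theorem 2.2]{Ku}, which is stated for kernels having a density continuous in $x$. The general case follows by convolving $\delta_xQ$ with a Gaussian law, which preserves the gradient estimate, and letting its variance tend to zero.

For $A>0$ and $\alpha\in(0,1)$, we consider the following conditions on a kernel $Q$, required for all $x,y$ and $f$.
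\begin{itemize}
\item[$({\bf G}_1)$] $|\nabla Qf|(x)\le A\|f\|_{r,\delta_xQ}$.
\item[$({\bf G}_2)$] $\|f-Qf(x)\|_{q,\delta_xQ}\le A\||\nabla f|\|_{q,\delta_xQ}$.
\item[$({\bf G}_3)$] Every coupling $(X,Y)$ of $\delta_xQ$ and $\delta_yQ$ satisfies $\E|X-Y|\le\frac14|x-y|+A$.
\item[$({\bf G}_4)$] $\TV(\delta_xQ,\delta_yQ)\le1-\alpha$ if $|x-y|\le24A$.
\end{itemize}
For $\Gamma\ge1$, let $m$ be the smallest positive integer with $2^m\ge\Gamma$, and set
\begin{equation}\label{eta}
\eta:=(4\Gamma^p)^{-m-1}.
\end{equation}

\begin{theorem}\label{crit}
Let $Q_1$ be a random kernel which is $\Gamma_1$-Lipschitz, for a random number $\Gamma_1\in[1,\Gamma]$. Suppose that each outcome is labelled good, quiet or exceptional, in such a way that
\begin{itemize}
\item[(a)] a good kernel satisfies $({\bf G}_1)$--$({\bf G}_4)$;
\item[(b)] a quiet kernel is given by a single map and satisfies $({\bf G}_3)$, and $\E[\Gamma_1^p;\,\text{quiet}\,]\le1/4$;
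\item[(c)] an exceptional kernel is given by a single map, and $\P(\text{exceptional})\le\eta$.
\end{itemize}
Then there are $C>0$ and $z>1$, depending only on $p$, $A$ and $\alpha$, such that $P:=\E Q_1$ satisfies
\[
\W_p(\mu P^n,\nu P^n)\le Cz^{-n}\,\W_p(\mu,\nu),\qquad n\ge0,\ \mu,\nu\in\mathscr P(\R^d).
\]
\end{theorem}

It matters that $\eta$ does not depend on $A$ and $\alpha$, because in Section \ref{sec3} these constants will depend on $\eta$.

We prepare three lemmas. Let $(Q_k,\Gamma_k)_{k\ge1}$ be independent copies, together with their labels. The following counter records the expansion which has not yet been compensated: $S_0=0$ and
\[
S_k=S_{k-1}+m\quad\text{if $k$ is exceptional},\qquad S_k=(S_{k-1}-1)^+\quad\text{otherwise}.
\]
Let $k_0=0$, and let $k_1<k_2<\cdots$ be the good indices $k$ with $S_{k-1}=0$. Put
\[
\tau_j=k_{j+1}-k_j,\qquad M_j=\prod_{k_j<k<k_{j+1}}\Gamma_k,\qquad j\ge0.
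\]

\begin{lemma}\label{cycles}
The pairs $(\tau_j,M_j)_{j\ge0}$ are finite and i.i.d., and $\E[M_0^p;\,\tau_0=i+1]\le2^{-i}$ for all $i\ge0$.
\end{lemma}

\begin{proof}
Let $c=4\Gamma^p$, so that $\Gamma^p/c=\Gamma^p\eta c^m=1/4$. We condition on the first $k-1$ outcomes. If $S_{k-1}\ge1$, the conditional mean of $\Gamma_k^pc^{S_k}$ is at most
\[
(\Gamma^p/c+\Gamma^p\eta c^m)\,c^{S_{k-1}}=\tfrac12c^{S_{k-1}}.
\]
If $S_{k-1}=0$, the conditional mean of $\Gamma_k^pc^{S_k}\I_{\{k\text{ is not good}\}}$ is at most $\frac14+\frac14$, by (b) and (c). By induction, $\E[(\Gamma_1\cdots\Gamma_i)^pc^{S_i};\,k_1>i]\le2^{-i}$. This gives the stated bound and shows that $k_1<\infty$ a.s. Finally, each $k_j$ is a stopping time with $S_{k_j}=0$, so the pairs are i.i.d.
\end{proof}

In the next two lemmas we fix a realization and an integer $n\ge1$. We define $J$ by $k_J\le n<k_{J+1}$, and we write $R_k=Q_kQ_{k+1}\cdots Q_n$, with $R_{n+1}$ the identity. The first lemma is a Harris-type argument in the style of \cite{HM,EM}.

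\begin{lemma}\label{harris}
Let $\beta=\alpha/(6A)$. For $1\le j\le J$ and $x,y\in\R^d$,
\[
\TV(\delta_xR_{k_j+1},\delta_yR_{k_j+1})\le(1-\alpha/2)^{J-j}(1+\beta|x-y|).
\]
\end{lemma}

\begin{proof}
Let $V(x,y)=\I_{\{x\ne y\}}+\beta|x-y|$. We have $\TV\le\W_V$, and Markov kernels do not increase $\TV$. By (F1), it is therefore enough to show that each product $\bar Q=Q_{k_i+1}\cdots Q_{k_{i+1}}$ satisfies
\begin{equation}\label{cyc}
\W_V(\delta_x\bar Q,\delta_y\bar Q)\le(1-\alpha/2)V(x,y),\qquad x\neq y.
\end{equation}
For $k_i\le k<k_{i+1}$, let $w_k$ be the $\W_1$-distance between the images of $\delta_x$ and $\delta_y$ under $Q_{k_i+1}\cdots Q_k$. Then $w_k\le2^mw_{k-1}$ if $k$ is exceptional, and $w_k\le w_{k-1}/4+A$ otherwise. By induction,
\[
w_k\le2^{S_k}(|x-y|+4A).
\]
In particular, $w_{k_{i+1}-1}\le|x-y|+4A$.

The last factor $Q=Q_{k_{i+1}}$ is good. Using a maximal coupling, we deduce from $({\bf G}_3)$ and $({\bf G}_4)$ that, for all $x',y'$,
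\[
\W_V(\delta_{x'}Q,\delta_{y'}Q)\le1-\alpha+\frac{\alpha|x'-y'|}{24A}+\beta\Big(\frac{|x'-y'|}4+A\Big)=1-\alpha+\beta A+\frac\beta2|x'-y'|.
\]
Hence the left side of \eqref{cyc} is at most $1-\alpha+3\beta A+\frac\beta2|x-y|=1-\frac\alpha2+\frac\beta2|x-y|$, and \eqref{cyc} follows.
\end{proof}

Gradient estimates yield Poincar\'e inequalities for transition laws; see \cite[Theorem 2.6]{LMM}. Conversely, Lu \cite{Lu} first proves time-uniform functional inequalities, by comparison with a strongly convex potential, and deduces gradient estimates from them. We have no such reference process, so we obtain the two estimates together by a backward recursion.

\begin{lemma}\label{grad}
Let $a_k$ be the smallest constant such that $|\nabla R_kf|\le a_k(R_k|\nabla f|^q)^{1/q}$ for all $f$, and let $\theta=(1-\alpha/2)^{1/(2p)}$. If $J=0$, then $a_1\le M_0$. If $J\ge1$, then
\[
a_1\le4A^2\theta^{J-1}M_0\,\tau_JM_J\prod_{j=1}^{J-1}\big(1+4A^2\theta^{J-1-j}\tau_jM_j\big).
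\]
\end{lemma}

\begin{proof}
We have $a_{n+1}=1$, and $a_k\le\Gamma_ka_{k+1}$ by \eqref{lip} and Jensen's inequality. This settles the case $J=0$. Put $B_k=\sum_{i=k+1}^{n+1}a_i$.

Let $(\xi_i)_{k\le i\le n+1}$ be the Markov chain which starts from $\xi_k=x$ and moves from $\xi_i$ to $\xi_{i+1}$ according to $Q_i$. Then
\[
f(\xi_{n+1})-R_kf(x)=\sum_{i=k}^n\big(R_{i+1}f(\xi_{i+1})-Q_iR_{i+1}f(\xi_i)\big).
\]
Every $Q_i$ satisfies $({\bf G}_2)$, since this condition is trivial for a single map. So the $L^q$-norm of the $i$-th term is at most $Aa_{i+1}\||\nabla f|(\xi_{n+1})\|_q$. Consequently,
\begin{equation}\label{poin}
\|f-R_kf(x)\|_{q,\delta_xR_k}\le AB_k\||\nabla f|\|_{q,\delta_xR_k}.
\end{equation}

Now let $k=k_j$ with $1\le j\le J$, and set $u=R_{k+1}f$ and $\tilde f=f-R_kf(x)$. Let $Y,Y'$ be independent with law $\delta_xQ_k$. Given $(Y,Y')$, let $(X,X')$ be a maximal coupling of $\delta_YR_{k+1}$ and $\delta_{Y'}R_{k+1}$. Both $X$ and $X'$ have law $\delta_xR_k$, and
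\[
u(Y)-u(Y')=\E\big[(\tilde f(X)-\tilde f(X'))\I_{\{X\ne X'\}}\,\big|\,Y,Y'\big].
\]
By $({\bf G}_3)$, $\E|Y-Y'|\le A$, so Lemma \ref{harris} gives $\P(X\ne X')\le2(1-\alpha/2)^{J-j}$. We apply $({\bf G}_1)$ to $u-Q_ku(x)$, and then use the inequalities of Jensen and H\"older:
\[
|\nabla R_kf|(x)\le A\|u(Y)-u(Y')\|_r\le2A\|\tilde f\|_{q,\delta_xR_k}\,\P(X\ne X')^{1/(2p)}.
\]
Together with \eqref{poin}, this yields
\begin{equation}\label{rec}
a_{k_j}\le4A^2\theta^{J-j}B_{k_j}.
\end{equation}
For $1\le j<J$ and $k_j<i\le k_{j+1}$ we have $a_i\le M_ja_{k_{j+1}}$. Hence, by \eqref{rec},
\[
B_{k_j}\le B_{k_{j+1}}+\tau_jM_ja_{k_{j+1}}\le\big(1+4A^2\theta^{J-1-j}\tau_jM_j\big)B_{k_{j+1}}.
\]
To conclude, we use $B_{k_J}\le\tau_JM_J$, $a_1\le M_0a_{k_1}$, and \eqref{rec} with $j=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{crit}]
For $z>1$, put $v=\|z^{\tau_0}\|_p$ and $w=\|z^{\tau_0}\tau_0M_0\|_p$. Since $M_0\ge1$, Lemma \ref{cycles} gives
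\[
v^p\le1+\sum_{i\ge0}(z^{p(i+1)}-1)2^{-i},\qquad w^p\le\sum_{i\ge0}z^{p(i+1)}(i+1)^p2^{-i}.
\]
So we can fix $z>1$, depending only on $p$ and $\alpha$, for which $\theta v\le(1+\theta)/2$ and the second series converges.

Since $n<\tau_0+\cdots+\tau_J$, Lemma \ref{grad} shows that $z^na_1\le\Theta$, where
\[
\Theta:=z^{\tau_0}M_0+4A^2\sum_{i\ge1}\theta^{i-1}\,z^{\tau_0}M_0\;z^{\tau_i}\tau_iM_i\prod_{j=1}^{i-1}z^{\tau_j}\big(1+4A^2\theta^{i-1-j}\tau_jM_j\big).
\]
By independence, Minkowski's inequality and $v\ge1$,
\[
\|\Theta\|_p\le w+4A^2w^2\sum_{i\ge1}\theta^{i-1}\prod_{j=1}^{i-1}\big(v+4A^2\theta^{i-1-j}w\big)\le w+\frac{4A^2w^2}{1-\theta v}\exp\Big(\frac{4A^2w}{1-\theta}\Big).
\]
Finally, $P^n=\E[Q_1\cdots Q_n]$. Thus (F1) and (F2) give $\W_p(\delta_xP^n,\delta_yP^n)\le\|\Theta\|_pz^{-n}|x-y|$, and (F1) extends this bound to all initial laws.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec3}

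We assume $({\bf H})$ and write $T=T_\delta$. The first lemma shows that the scheme stays close to its noiseless orbit, uniformly in the starting point.

\begin{lemma}\label{close}
Let $X_0=x$ and $X_i=T(X_{i-1})+w_i+\xi_i$, where the $w_i$ are deterministic and the $\xi_i$ are independent and centred. Then
\[
\E|X_n-T^n(x)|\le\e^{Kn\delta}\Big(\sum_{i=1}^n|w_i|+\Big(\sum_{i=1}^n\E|\xi_i|^2\Big)^{1/2}\Big).
\]
\end{lemma}

\begin{proof}
Let $x_0=x$ and $x_i=T(x_{i-1})+w_i$. It suffices to iterate the inequalities
\[
|x_i-T^i(x)|\le\e^{K\delta}|x_{i-1}-T^{i-1}(x)|+|w_i|,\qquad
\E|X_i-x_i|^2\le\e^{2K\delta}\E|X_{i-1}-x_{i-1}|^2+\E|\xi_i|^2.\qedhere
\]
\end{proof}

In Lemmas \ref{brown}--\ref{jump} we assume that $p>1$ and that statement (ii) of Theorem \ref{main} holds. We fix $t\ge2$ so large that
\begin{equation}\label{t}
C_*\e^{2K}\e^{-c_*(t-1)}\le\tfrac14\qquad\text{and}\qquad\e^{-\Lambda t}\vee\big(C_*^p\e^{-c_*pt}\big)\le\tfrac14.
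\end{equation}
We set $N=\lceil t/\delta\rceil$ and $\Gamma=\e^{K(t+1)}$, and we define $\eta$ by \eqref{eta}. For each path of the noise, the map from $X^\delta_0$ to $X^\delta_{N\delta}$ is $\Gamma$-Lipschitz. All constants below are independent of $\delta$.

\begin{lemma}\label{brown}
Under $({\bf N}_1)$, there are $A$ and $\alpha$ such that $Q=P^{(\delta)}_{N\delta}$ satisfies $({\bf G}_1)$--$({\bf G}_4)$ for all $\delta\le\delta_2$.
\end{lemma}

\begin{proof}
Write $X_0=x$ and $X_i=T(X_{i-1})+\sigma\sqrt\delta\,\xi_i$, with independent standard Gaussian vectors $\xi_i$. Condition $({\bf G}_3)$ follows from Lemma \ref{close}, \eqref{large} and \eqref{t}. As a function of $(\xi_1,\dots,\xi_N)\in\R^{dN}$, the vector $X_N$ is Lipschitz with constant $\Gamma|\sigma|\sqrt{t+1}$. So $({\bf G}_2)$ follows from the Gaussian Poincar\'e inequality $\|F-\E F\|_q\le c_q\||\nabla F|\|_q$, whose constant does not depend on the dimension \cite{Pi}.

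For the other two conditions we use a coupling by change of measure, as in \cite{ATW}. Let $Y_0=y$ and
\[
Y_i=T(Y_{i-1})+\sigma\sqrt\delta\,(\xi_i+u_i),\qquad u_i=\frac{T(X_{i-1})-T(Y_{i-1})}{\sigma\sqrt\delta\,(N-i+1)}.
\]
By induction, $|X_i-Y_i|\le\e^{Ki\delta}(1-i/N)|x-y|$. Hence $X_N=Y_N$ and $\sum_i|u_i|^2\le s^2$, where $s=\Gamma|x-y|/|\sigma|$. Put
\[
U=\sum_{i=1}^N\<u_i,\xi_i\>,\qquad \mathcal E=\exp\Big(-U-\frac12\sum_{i=1}^N|u_i|^2\Big).
\]
Under $\mathcal E\cdot\P$ the vectors $\xi_i+u_i$ are independent and standard Gaussian. Therefore $Qf(y)=\E[\mathcal Ef(X_N)]$.

We have $\E\e^{aU}\le\e^{a^2s^2/2}$ for all real $a$, and $|\mathcal E-1|\le(|U|+s^2)\e^{|U|}$. Thus $\|\mathcal E-1\|_{2p}\le C_ps$ for $s\le1$, and H\"older's inequality gives $({\bf G}_1)$. We now fix $A$ so that $({\bf G}_1)$--$({\bf G}_3)$ hold.

Both $\delta_xQ$ and $\delta_yQ$ dominate the measure $\E[(1\wedge\mathcal E)\I_{\{X_N\in\cdot\}}]$. By Jensen's inequality, its mass is at least $\e^{-\E|\log\mathcal E|}\ge\e^{-s-s^2}$. This proves $({\bf G}_4)$.
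\end{proof}

We turn to jump noise. For $\varepsilon>0$, let $\rho$ be the probability density proportional to $\exp(-1/(\varepsilon^2-|z|^2))\I_{\{|z|<\varepsilon\}}$. It is smooth and radially non-increasing, and $\nabla\log\rho$ has all moments under $\rho$. Set
\begin{equation}\label{eps}
c_\varepsilon=\int|\nabla\rho|,\qquad\varepsilon_1=\frac1{6c_\varepsilon\Gamma}.
\end{equation}
A law produced by jumps need not satisfy a Poincar\'e inequality for the usual gradient. The next lemma shows that one smooth jump restores this inequality, provided that the other jumps are small.

\begin{lemma}\label{poisson}
Let $\tilde Z$ be a L\'evy process with jumps bounded by $\varepsilon_1$, and let $\xi_1,\dots,\xi_n$ be its increments over disjoint intervals of total length at most $t$. Let $G=G(\xi_1,\dots,\xi_n)\in\R^d$ be $\Gamma$-Lipschitz in each argument, and let $\zeta$ be an independent vector with density $\rho$. Then the law $\mu$ of $G+\zeta$ satisfies
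\[
\|f-\mu(f)\|_{q,\mu}\le C\||\nabla f|\|_{q,\mu},
\]
where $C$ depends only on $q,d,\varepsilon,\Gamma,t$ and the law of $\tilde Z$.
\end{lemma}

\begin{proof}
\emph{Step 1: sets.} For a Borel set $E$, let $\psi(y)=\P(y+\zeta\in E)$. This function is $c_\varepsilon$-Lipschitz. Put $\Psi=\psi(G)$ and $I=\E[\Psi(1-\Psi)]$. We claim that
\begin{equation}\label{sets}
\mu(E)(1-\mu(E))\le CI.
\end{equation}
The left side equals $I+\Var\Psi$. Let $\chi(u)=0\vee(3u-1)\wedge1$. On $[0,1]$ we have $|\chi(u)-u|\le u\wedge(1-u)$, so
\[
\Var\Psi\le2\Var\chi(\Psi)+2I.
\]
Let $\Sigma$ and $\tilde\Pi$ be the Gaussian covariance and the L\'evy measure of $\tilde Z$. The Poincar\'e inequalities for Gaussian measures and for Poisson processes (see \cite{Ch} and \cite[Theorem 18.7]{LP}) give, for bounded Lipschitz $F$,
\[
\Var F(\tilde Z_s)\le s\,\E\Big[\|\Sigma\|_{\rm op}|\nabla F|^2(\tilde Z_s)+\int\big(F(\tilde Z_s+z)-F(\tilde Z_s)\big)^2\,\tilde\Pi(\d z)\Big].
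\]
We apply this to $\chi(\Psi)$ in each variable $\xi_i$ and use the tensorization of the variance. The function $\chi(\Psi)$ is $3c_\varepsilon\Gamma$-Lipschitz in each variable. If $\Psi\notin[\frac16,\frac56]$, then by \eqref{eps} it does not change when one variable moves by at most $\varepsilon_1$. Therefore
\[
\Var\chi(\Psi)\le9c_\varepsilon^2\Gamma^2t\Big(\|\Sigma\|_{\rm op}+\int|z|^2\,\tilde\Pi(\d z)\Big)\P\big(\tfrac16\le\Psi\le\tfrac56\big)\le CI,
\]
which proves \eqref{sets}.

\emph{Step 2: functions.} Let $(G',\zeta')$ be an independent copy of $(G,\zeta)$. We integrate \eqref{sets} over the level sets $E=\{f>a\}$, $a\in\R$, and obtain
\begin{align*}
\E|f(G+\zeta)-f(G'+\zeta')|&\le C\,\E|f(G+\zeta)-f(G+\zeta')|\\
&\le2\varepsilon C\int_0^1\E|\nabla f|\big(G+(1-s)\zeta+s\zeta'\big)\,\d s.
\end{align*}
Since $\rho$ is radially non-increasing, $\rho(z)\rho(z')\le\|\rho\|_\infty\rho((1-s)z+sz')$. We change variables in whichever of $z,z'$ has coefficient at least $1/2$. This shows that the density of $(1-s)\zeta+s\zeta'$ is at most $2^d\|\rho\|_\infty{\rm vol}\{|z|<\varepsilon\}\,\rho$. Hence
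\[
\iint|f(x)-f(y)|\,\mu(\d x)\mu(\d y)\le C\mu(|\nabla f|).
\]
Let $a$ be a median of $f$. We apply the last inequality to $|f-a|^{q-1}(f-a)$, which has median zero, and get
\[
\mu(|f-a|^q)\le Cq\,\mu(|f-a|^{q-1}|\nabla f|).
\]
H\"older's inequality and the bound $\|f-\mu(f)\|_{q,\mu}\le2\|f-a\|_{q,\mu}$ complete the proof.
\end{proof}

The next proof borrows two devices. One is integration by parts in a single jump, as in \cite{Wa11}. The other is to bring two copies together by bounded steps at the jump times, as in the refined basic coupling of \cite{LW19}.

\begin{lemma}\label{jump}
Under $({\bf N}_2)$ or $({\bf N}_3)$, there are $A$, $\alpha$ and $\delta_1\in(0,\delta_2]$ such that, for every $\delta\le\delta_1$, we have $P^{(\delta)}_{N\delta}=\E Q_1$ for a random kernel $Q_1$ satisfying the hypotheses of Theorem \ref{crit}.
\end{lemma}

\begin{proof}
\emph{Step 1: splitting the noise.} Under $({\bf N}_2)$, put $h=t-1$ and $\delta_1=\delta_2$, and choose $\Lambda'<\infty$ with $\e^{-\Lambda'}\le\eta/2$. Under $({\bf N}_3)$, choose $h\in(0,1)$, $\Lambda'\in(0,\Lambda)$ and $\delta_1\le\delta_2$ such that
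\[
\e^{-\Lambda'(t-h)}-\e^{-\Lambda(t+\delta_1)}\le\eta/2.
\]
By lower semicontinuity, there is a continuous compactly supported $g_0$ with $0\le g_0\le g$ and $\int g_0>\Lambda'$. Fix $a\in(0,1)$ so small that $g_1=(1-a)(g_0-a)^+$ has integral at least $\Lambda'$. By uniform continuity, we can fix $\varepsilon>0$ such that $g_1*\rho\le(1-a)g_0$. Then
\[
\Pi'(\d z):=\Pi(\d z)-(g_1*\rho)(z)\,\d z\ge a\,g(z)\,\d z.
\]
With $\varepsilon_1$ as in \eqref{eps}, we realize $Z$ as a sum $Z^1+Z^2+Z^3$ of independent L\'evy processes, as follows.
\begin{itemize}
\item $Z^1$ is compound Poisson with rate $\int g_1$. Its jumps are $y_k+\zeta_k$, where the $y_k$ and $\zeta_k$ are independent, with densities $g_1/\int g_1$ and $\rho$.
\item $Z^2$ is compound Poisson with L\'evy measure $\I_{\{|z|>\varepsilon_1\}}\Pi'$.
\item $Z^3$ has L\'evy measure $\I_{\{|z|\le\varepsilon_1\}}\Pi'$. Under $({\bf N}_3)$ it is compound Poisson.
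\end{itemize}

\emph{Step 2: the random kernel.} Let $s_*$ be the first jump time of $Z^1$ after $h$, and let $\zeta$ be the summand $\zeta_k$ of that jump. Let $\mathscr H$ be the $\sigma$-field generated by the jump times of $Z^1$, all the $y_k$, all the $\zeta_k$ other than $\zeta$, the process $Z^2$, and the increments of $Z^3$ after $s_*$. Given $\mathscr H$, the vector $\zeta$ and the path $Z^3|_{[0,s_*]}$ are independent and keep their original laws.

Let $\Xi$ be the sum of $|y_k|+\varepsilon$ over the jumps of $Z^1$ in $(0,t+1]$, plus the total variation of $Z^2$ on $[0,t+1]$. Under $({\bf N}_3)$, we add to $\Xi$ the total variation of $Z^3$ on $(s_*,t+1]$. Then $\Xi$ is finite and $\mathscr H$-measurable. Choose $M_*$ with $\P(\Xi>M_*)\le\eta/2$.

We call an outcome good if $s_*\le t$ and $\Xi\le M_*$. We call it quiet if $({\bf N}_3)$ holds and $Z$ has no jump in $(0,N\delta]$. All other outcomes are exceptional. The quiet event is contained in $\{s_*>t\}$, which has probability at most $\e^{-\Lambda'(t-h)}$. So the choices in Step 1 give $\P(\text{exceptional})\le\eta$.

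On the good event, let $Q_1(x,\cdot)$ be the conditional law, given $\mathscr H$, of $X^\delta_{N\delta}$ started from $x$. Off the good event, let it be the Dirac mass at $X^\delta_{N\delta}$. Since the good event belongs to $\mathscr H$, we have $\E Q_1=P^{(\delta)}_{N\delta}$.

Take $\Gamma_1=1\vee\Lip(T^N)$ on the quiet event and $\Gamma_1=\Gamma$ elsewhere. A quiet kernel is the map $T^N$, which satisfies $({\bf G}_3)$ as soon as $A\ge C_*$. Moreover, by \eqref{small} and \eqref{t},
\[
\E[\Gamma_1^p;\,\text{quiet}]=\e^{-\Lambda N\delta}\big(1\vee\Lip(T^N)\big)^p\le1/4.
\]

\emph{Step 3: conditions $({\bf G}_1)$--$({\bf G}_3)$.} From now on we work conditionally on $\mathscr H$, on the good event. Let $i=\lceil s_*/\delta\rceil\le N$. For the scheme started from $x$, put
\[
G(x)=T(X^\delta_{(i-1)\delta})+Z_{s_*}-Z_{(i-1)\delta}-\zeta.
\]
Then
\[
X^\delta_{N\delta}=H(G(x)+\zeta),
\]
where the deterministic map $H$ adds $Z_{i\delta}-Z_{s_*}$ and performs the remaining $N-i$ steps. The vector $G(x)$ is independent of $\zeta$. It is a function of $x$ and of $i$ increments of $Z^3$, and it is $\Gamma$-Lipschitz in each of these arguments. Also, $\Lip(H)\le\Gamma$. Thus $({\bf G}_2)$ follows from Lemma \ref{poisson}, applied to $f\circ H$.

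Let $\bar f(y)=\int f(H(z))\rho(z-y)\,\d z$. Differentiating $\rho$ and using H\"older's inequality, we get
\[
|\nabla\bar f|(y)\le\|\nabla\log\rho(\zeta)\|_{2p}\,\|f(H(y+\zeta))\|_r.
\]
Since $Q_1f(x)=\E\bar f(G(x))$, condition $({\bf G}_1)$ follows from \eqref{lip} and Jensen's inequality.

The process $Z^3$ has a finite second moment, and $\Xi\le M_*$. So Lemma \ref{close} gives $\E|G(x)-T^i(x)|\le C$, and hence
\[
\E|X^\delta_{N\delta}-H(T^i(x))|\le C.
\]
Under $({\bf N}_2)$, we have $i\delta>t-1$ and $\Lip(H)\le\e^{2K}$. Under $({\bf N}_3)$, we have $|H(T^i(x))-T^N(x)|\le\Gamma M_*$. In both cases, \eqref{large} and \eqref{t} yield
\[
|H(T^i(x))-H(T^i(y))|\le\tfrac14|x-y|+C.
\]
This proves $({\bf G}_3)$. We fix $A\ge C_*$ so that $({\bf G}_1)$--$({\bf G}_3)$ hold.

\emph{Step 4: condition $({\bf G}_4)$.} The open set $\{g>0\}$ has $0$ in its closure. Under $({\bf N}_2)$ this holds because $\Pi$ is finite away from $0$. Hence there are $c>0$ and a ball $B\subset\{|z|\le\varepsilon_1\}$, of radius $2\varepsilon_2$ say, such that $\Pi'\ge c\I_B\,\d z$. So $Z^3$ has an independent compound Poisson component whose jumps are uniform on $B$. For $|u|\le\varepsilon_2$, there is a pair $(U,U')$ of uniform vectors on $B$ with $\P(U'=U+u)\ge2^{-d}$, because $B\cap(B-u)$ contains a ball of radius $\varepsilon_2$.

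We run two copies of the scheme from $x$ and $y$, where $|x-y|\le24A$. They share all the noise, except for the sizes of the jumps of this component in $(0,h]$. Within each step, we add these jumps one at a time after applying $T$. Let $\Delta$ be the current difference between the first and the second copy. At each such jump the copies receive $U$ and $U'$, drawn as above with $u=(1\wedge(\varepsilon_2/|\Delta|))\Delta$. Given the shared noise and the earlier draws, each of $U,U'$ is uniform on $B$. So both copies have the correct law.

Let $j$ be the number of applications of $T$ made so far. By $({\bf H})$, the quantity $\e^{-Kj\delta}|\Delta|$ does not increase when $T$ is applied. At a jump with $U'=U+u$, it either vanishes or decreases by at least $\varepsilon_2/\Gamma$. Put $n_0=\lceil24A\Gamma/\varepsilon_2\rceil$. If there are exactly $n_0$ such jumps in $(0,h]$, and $U'=U+u$ at each of them, then the copies agree at time $N\delta$. With $\omega=ch\,{\rm vol}(B)$, this event has probability at least
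\[
\alpha:=2^{-dn_0}\e^{-\omega}\omega^{n_0}/n_0!.
\]
This proves $({\bf G}_4)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{{\rm(ii)} implies {\rm(i)}.} If (ii) holds for $p=1$, then it holds for some $p'>1$ with a smaller $c_*$. Moreover, \eqref{contr} for $p'$ implies \eqref{contr} for $p=1$, first for Dirac masses and then in general by (F1). So we may assume that $p>1$.

Under $({\bf N}_1)$ we take $Q_1=P^{(\delta)}_{N\delta}$, which is always good by Lemma \ref{brown}. In the other cases we use Lemma \ref{jump}. Write $n=jN+k$ with $0\le k<N$. Theorem \ref{crit} and \eqref{lip} give
\[
\W_p\big(\mu P^{(\delta)}_{n\delta},\nu P^{(\delta)}_{n\delta}\big)\le\Gamma Cz^{-j}\,\W_p(\mu,\nu).
\]
Since $j\ge n\delta/(t+1)-1$, we obtain \eqref{contr} with $C_0=\Gamma Cz$ and $\lambda=(\log z)/(t+1)$.

\emph{{\rm(i)} implies \eqref{large}.} Now choose $t\ge1$ with $C_0\e^{-\lambda t}\le1/4$, and let $N=\lceil t/\delta\rceil$. We apply Lemma \ref{close} conditionally on the jumps of $Z$ of size larger than $1$. It provides $R_0$, independent of $x$ and $\delta$, such that the scheme started from $x$ satisfies
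\begin{equation}\label{tight}
\P\big(|X^\delta_{N\delta}-T^N(x)|>R_0\big)\le1/4.
\end{equation}
Consider any coupling of the schemes started from $x$ and $y$. With probability at least $1/2$, their distance at time $N\delta$ is at least $|T^N(x)-T^N(y)|-2R_0$. Since $\W_1\le\W_p$, it follows that
\begin{equation}\label{window}
|T^N(x)-T^N(y)|\le\tfrac12|x-y|+2R_0.
\end{equation}
For $n=jN+k$ with $0\le k<N$, iteration gives $|T^n(x)-T^n(y)|\le\e^{K(t+1)}(2^{-j}|x-y|+4R_0)$. This is \eqref{large}.

\emph{{\rm(i)} implies \eqref{small} under $({\bf N}_3)$.} Fix $\delta\le\delta_1$ and $n\ge1$, and let $F=T^n$. We write
\[
\delta_xP^{(\delta)}_{n\delta}=\e^{-\Lambda n\delta}\delta_{F(x)}+\mathfrak m_x,
\]
where $\mathfrak m_x$ is the contribution of the paths with at least one jump. By conditioning on everything except the size of the last jump, we see that $\mathfrak m_x$ is a mixture of images of absolutely continuous laws under the maps $T^k$. Its atoms therefore lie in the countable set
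\[
\mathcal A=\{a:\ (T^k)^{-1}(\{a\})\text{ has positive Lebesgue measure for some }k\}.
\]
Suppose that $F(x)\notin\mathcal A$, and put $\varrho=|F(x)-F(y)|$. The open ball with centre $F(x)$ and radius $\varrho$ does not contain $F(y)$. By the synchronous coupling, its mass under $\delta_yP^{(\delta)}_{n\delta}$ is at most
\[
\epsilon(y):=\mathfrak m_x\big(\{a:|a-F(x)|\le2\e^{Kn\delta}|x-y|\}\big),
\]
and $\epsilon(y)\to\mathfrak m_x(\{F(x)\})=0$ as $y\to x$. Any coupling must move the rest of the atom at $F(x)$ out of this ball. Hence
\[
\big(\e^{-\Lambda n\delta}-\epsilon(y)\big)\varrho^p\le C_0^p\e^{-p\lambda n\delta}|x-y|^p.
\]
Thus $\|\nabla F(x)\|_{\rm op}\le C_0\e^{(\Lambda/p-\lambda)n\delta}$ at every point of differentiability outside $F^{-1}(\mathcal A)$. The derivative of a Lipschitz map vanishes almost everywhere on each level set, so $\nabla F=0$ almost everywhere on $F^{-1}(\mathcal A)$. Therefore $\Lip(F)\le C_0\e^{(\Lambda/p-\lambda)n\delta}$, which is \eqref{small}.
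\end{proof}

\section{Proofs of Theorems \ref{explicit} and \ref{exact}}\label{sec4}

\begin{proof}[Proof of Theorem \ref{explicit}]
Fix $K>K_0$ with $pK<\Lambda$. It suffices to check $({\bf H})$ with this $K$, and \eqref{large}, for small $\delta$. Indeed, \eqref{small} then follows from $({\bf H})$. We note that \eqref{large} holds, by iteration, whenever there are $R',c>0$ such that
\begin{equation}\label{max}
|T_\delta(x)-T_\delta(y)|\le R'\vee\big(\e^{-c\delta}|x-y|\big),\qquad x,y\in\R^d.
\end{equation}

\emph{The TEM scheme.} We follow the computation in \cite{BH}. Let $b^{(\delta)}(x)=b(x)/(1+\delta^\gamma|x|^\ell)$, and put
\[
D=(1+\delta^\gamma|x|^\ell)(1+\delta^\gamma|y|^\ell),\qquad D'=1+|x|^\ell+|y|^\ell+\delta^\gamma|x|^\ell|y|^\ell.
\]
Then $\delta^\gamma D'\le D\le D'$ and
\[
D\,\big(b^{(\delta)}(x)-b^{(\delta)}(y)\big)=b(x)-b(y)+\delta^\gamma\hat b(x,y).
\]
Hence $\Lip(b^{(\delta)})\le(L_0+L_1)\delta^{-\gamma}$. If $L_3\delta^\gamma\le L_2/2$, the same identity gives
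\[
\<x-y,b^{(\delta)}(x)-b^{(\delta)}(y)\>\le
\begin{cases}
-\big((L_2/2)\wedge L_4\big)|x-y|^2,&|x|\vee|y|>R,\\
(K_0+C\delta^\gamma)|x-y|^2,&|x|\vee|y|\le R.
\end{cases}
\]
We expand $|T_\delta(x)-T_\delta(y)|^2$ and use $\delta^{2-2\gamma}=o(\delta)$. This yields $({\bf H})$ and \eqref{max}, with $R'=2\e^KR$.

\emph{The PEM scheme.} Write $\bar x=\pi^{(\delta)}(x)$. The projection is $1$-Lipschitz, and $b$ is $2L_0\delta^{-\gamma}$-Lipschitz on its range. So
\[
|T_\delta(x)-T_\delta(y)|^2\le(1+4L_0^2\delta^{2-2\gamma})|\bar x-\bar y|^2+2\delta\<\bar x-\bar y,b(\bar x)-b(\bar y)\>.
\]
Thus $({\bf A}_1)$ gives $({\bf H})$. Under $({\bf A}_3)$, we obtain \eqref{max} by distinguishing the cases $|\bar x-\bar y|\le R$ and $|\bar x-\bar y|>R$.

Suppose instead that $({\bf A}_4)$ holds. Since $\delta^2|b(\bar x)|^2\le C\delta(1+|\bar x|^2)$, there is $C_1>0$ such that
\[
|T_\delta(x)|^2\le|\bar x|^2+\delta\big(C_1-L_7|\bar x|^{2+2\kappa}\big).
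\]
Put $u_n=|\pi^{(\delta)}(T_\delta^n(x))|^2$, and define $u_*$ by $L_7u_*^{1+\kappa}=2C_1$. If $u_n\le u_*$, then $u_{n+1}\le u_*+C_1$. If $u_n>u_*$, then $u_{n+1}\le u_n-\frac12L_7\delta u_n^{1+\kappa}$, and the convexity of $u\mapsto u^{-\kappa}$ gives $u_{n+1}^{-\kappa}\ge u_n^{-\kappa}+\frac12\kappa L_7\delta$. Therefore
\[
u_n\le(u_*+C_1)\vee\big(\tfrac12\kappa L_7n\delta\big)^{-1/\kappa},\qquad n\ge1.
\]
So $|T^n_\delta(x)|$ is bounded for $n\delta\ge2$, uniformly in $x$, $n$ and $\delta$. Together with $({\bf H})$ for $n\delta<2$, this proves \eqref{large}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
For a c\`adl\`ag path $w$, consider the equation $x_s=x+\int_0^sb(x_u)\,\d u+w_s$. By $({\bf A}_1)$, the function $y_s=x_s-w_s$ satisfies $\frac{\d}{\d s}|y_s|\le K_0|y_s|+|b(w_s)|$ almost everywhere. So there is a unique global solution, and it is bounded on $[0,t]$ in terms of $x$, $t$ and $\sup_{[0,t]}|w|$. Two solutions driven by the same path satisfy $|x_t-x_t'|\le\e^{K_0t}|x_0-x_0'|$.

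The maps $T_\delta=\phi_\delta$ satisfy $({\bf H})$, and $T_\delta^n=\phi_{n\delta}$. The corresponding scheme \eqref{scheme} is the solution driven by $w_s=Z_{\lfloor s/\delta\rfloor\delta}$, observed on the grid. Take $\delta=t/n$. The local Lipschitz property of $b$ and Gronwall's inequality give, with a random constant $C$ independent of $n$,
\begin{equation}\label{conv}
|X^\delta_t-X_t|\le C\int_0^t|Z_s-Z_{\lfloor s/\delta\rfloor\delta}|\,\d s\longrightarrow0\qquad\text{a.s. as }n\to\infty.
\end{equation}
If the conditions on the flow hold, then Theorem \ref{main} applies to this scheme. Since $\W_p$ is lower semicontinuous under weak convergence, \eqref{contrsde} follows from \eqref{conv}.

Conversely, assume \eqref{contrsde}. By \eqref{conv}, the bound \eqref{tight} holds for $X_t-\phi_t(x)$. Hence \eqref{flow} follows in the same way as \eqref{large}. Under $({\bf N}_3)$, we have $\delta_xP_t=\e^{-\Lambda t}\delta_{\phi_t(x)}+\mathfrak m_x$. The measure $\mathfrak m_x$ has no atoms, because the maps $\phi_s$ are injective. So the last part of the proof of Theorem \ref{main} applies with $F=\phi_t$ and $\mathcal A=\emptyset$. It gives $\Lip(\phi_t)\le C_0\e^{(\Lambda/p-\lambda)t}$.

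For the final assertion, let $T_\delta$ be the PEM map. It satisfies $({\bf H})$, as shown in the previous proof. The range of $\pi^{(\delta)}$ is a ball of radius at most $\delta^{-\gamma/\ell}$, and for small $\delta$ this ball is invariant under the flow. For $y$ in it, $({\bf A}_0)$ gives
\[
|T_\delta(y)-\phi_\delta(y)|\le\int_0^\delta|b(y)-b(\phi_s(y))|\,\d s\le C\delta^{2-\gamma(2\ell+1)/\ell}\le C\delta.
\]
Choose $t\ge1$ with $C_*\e^{-c_*t}\le1/2$ in \eqref{flow}, and let $N=\lceil t/\delta\rceil$. Summing these errors by means of $({\bf H})$, and using $T_\delta=T_\delta\circ\pi^{(\delta)}$, we get
\[
|T_\delta^N(x)-\phi_{N\delta}(\pi^{(\delta)}(x))|\le C
\]
for all $x$ and all small $\delta$. With \eqref{flow}, this yields an estimate of the form \eqref{window}, and hence \eqref{large}. Theorem \ref{main} completes the proof.
\end{proof}

\end{document}
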